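# Infinite Systems of Vector Equilibrium Problems with a Shared Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansari, Schaible, and Yao proved that a system of vector equilibrium problems is solvable on a product of compact convex sets if its bifunctions are continuous, cone-quasiconvex, and zero on the diagonal. We keep these assumptions on the bifunctions and replace the product by any nonempty compact convex subset of a product of Hausdorff topological vector spaces. The index set may have any cardinality. We prove that the system can then be solved within arbitrary positive tolerances, even against joint deviations of infinitely many components. The tolerance of a component may be zero if its strategy set is finite dimensional or its bifunction is semistrictly quasiconvex. For unilateral deviations, it may also be zero if its feasible slices are lower semicontinuous; this case contains the original theorem. Exact solutions can fail to exist when a single component has none of these properties. In locally convex spaces, approximate solutions exist even if the bifunctions are given only at feasible unilateral deviations.

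**Key Words.** Systems of vector equilibrium problems, shared constraints, infinitely many players, approximate solutions, generalized Nash equilibria.

## 1. Introduction and Preliminaries

In 2000, Ansari, Schaible, and Yao (Ref. 1) studied arbitrary families of vector equilibrium problems on a product of compact convex sets. Their main result, Theorem 2.1 of Ref. 1, gives a nonempty compact solution set for continuous cone-quasiconvex bifunctions that vanish on the diagonal. Later work admitted set-valued data, weaker continuity, and moving constraints; see for example Refs. 2–4. The constraint maps in Refs. 3–4 have open lower sections or are lower semicontinuous.

A convex constraint shared by all components need not have either property. Rosen (Ref. 5) treated such constraints for finitely many players with convex losses in Euclidean spaces, by adding the losses as Nikaido and Isoda had done (Ref. 6). Aussel and Dutta (Ref. 7) allowed semistrictly quasiconvex losses; Bueno, Calderón, and Cotrina (Ref. 8), quasiconvex losses; and Sultana and Valecha (Ref. 9), nonordered preferences. These results also concern finitely many players in finite dimensions. For losses defined only at feasible profiles, Banks and Duggan (Ref. 10) proved existence under lower semicontinuity of the feasible slices, and Tóbiás (Ref. 11) showed that this assumption cannot be dropped.

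In this paper, we remove the product structure from the theorem of Ref. 1, without restricting the index set or assuming local convexity (Section 2). We then apply the result to variational inequalities and games (Section 3). For continuous losses, this extends the theorems of Refs. 5 and 7–8 to any set of players. On product sets, we claim nothing beyond Ref. 1. Remark 2.1 shows that continuity, which can be relaxed on product sets, cannot be replaced here by upper semicontinuity.

Let $I$ be a nonempty set, and let $X_i$, $i\in I$, be real Hausdorff topological vector spaces. Except in Theorem 2.3, $K$ is a nonempty compact convex subset of $\prod_{i\in I}X_i$. Its projection to $X_i$ is denoted by $K_i$. We write $x=(x^i,x_i)$, where $x^i$ collects the coordinates other than $x_i$, and define the feasible slices
$$S_i(x)=\{y_i\in K_i:(x^i,y_i)\in K\},\qquad x\in K.$$

Let $Y\ne\{0\}$ be a Hausdorff topological vector space, let $C\subset Y$ be a pointed closed convex cone with nonempty interior, and fix $e\in\operatorname{int}C$. For real-valued functions, we take $C=\mathbb R_+$ and $e=1$. Given bifunctions $f_i:K\times K_i\to Y$ with $f_i(x,x_i)=0$ and tolerances $\varepsilon_i\ge0$, we call $\bar x\in K$ an *$\varepsilon$-solution* if
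$$\text{(SVEP)}\qquad f_i(\bar x,y_i)+\varepsilon_ie\notin-\operatorname{int}C,\qquad\text{for all } i\in I,\ y_i\in S_i(\bar x).$$
The problem of Ref. 1 is the case $K=\prod_iK_i$, $\varepsilon=0$.

We say that $y\in K$ *$\varepsilon$-blocks* $x\in K$ if $y\neq x$ and
$$f_i(x,y_i)+\varepsilon_ie\in-\operatorname{int}C,\qquad\text{for every } i \text{ with } y_i\ne x_i.$$
A point that is not $\varepsilon$-blocked is a *joint $\varepsilon$-solution*. Such a point is in particular an $\varepsilon$-solution. When $\varepsilon=0$, we omit the prefix.

Infinite systems cannot be handled simply by passing to a limit. For example, let
$$K=\Big\{x\in[0,1]^{\mathbb N}:\sum_i x_i\le1\Big\},\qquad f_i(x,y_i)=x_i-y_i.$$
Every unit vector is a solution, but their limit $0$ is not even an $\varepsilon$-solution if some $\varepsilon_i<1$. Adding the bifunctions does not work in general either: sums destroy quasiconvexity, and uncountably many positive weights are never summable.

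A map $\Phi$ from a convex set to $Y$ is *$C$-quasiconvex* if all sets $\{y:\Phi(y)\in\alpha-C\}$, $\alpha\in Y$, are convex (Ref. 12). We call $f_i$ *semistrict* if $f_i(x,y_i)\in-C$ and $f_i(x,z_i)\in-\operatorname{int}C$ imply
$$f_i(x,(1-t)y_i+tz_i)\in-\operatorname{int}C,\qquad 0<t\le1.$$
This holds if each $f_i(x,\cdot)$ is $C$-convex, or is real valued, quasiconvex, and semistrictly quasiconvex.

As in Ref. 1, we use a nonlinear scalarization.

**Lemma 1.1.** See Refs. 12–13. The function $\xi(v)=\min\{t\in\mathbb R:v\in te-C\}$ is finite and continuous on $Y$, $\xi(0)=0$, and
$$\xi(v)\le t\iff v\in te-C,\qquad \xi(v)<t\iff v\in te-\operatorname{int}C.$$

Thus, composition with $\xi$ preserves continuity, quasiconvexity, and semistrictness. The next fact is classical.

**Lemma 1.2.** If $\varphi:K\times K_i\to\mathbb R$ is continuous, then $\varphi(x,y_i)$ depends only on $y_i$ and a fixed countable set of coordinates of $x$.

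**Proof.** The continuous functions with this property form a uniformly closed algebra, which contains the constants and separates points. Apply the Stone–Weierstrass theorem. □

The following lemma replaces a quasiconvex bifunction by a convex one. It is in the spirit of Kannai's approximation of convex preferences in Euclidean space (Ref. 14). In the locally convex case, its proof is the familiar gluing of separating functionals; compare Ref. 15. In the other case, we average the gauges of sublevel sets.

**Lemma 1.3.** Let $G\subset K\times K_i$ be closed, with convex sections $G(x)$ containing $x_i$. Assume that $G=K\times K_i$ or that $X_i$ is locally convex. Let $\varphi:G\to\mathbb R$ be continuous, quasiconvex in its second variable, and such that $\varphi(x,x_i)=0$. Let $\delta:K\to[0,\infty)$ be continuous. Then, there is a continuous $h:K\times K_i\to\mathbb R$, convex in its second variable, such that $h(x,x_i)=0$ and
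$$h(x,y)<0,\qquad\text{whenever }(x,y)\in G\text{ and }\varphi(x,y)\le-\delta(x)<0.\tag{1}$$

**Proof.** The map $R(x)=\{y\in G(x):\varphi(x,y)\le-\delta(x)\}$ has a compact graph and convex values. Hence, the set
$$E=\{x\in K:\delta(x)>0,\ R(x)\ne\emptyset\}$$
is $\sigma$-compact. Fix $x^0\in E$. We construct an open neighborhood $U$ of $x^0$ and a continuous $g:U\times K_i\to\mathbb R$ such that each $g(x,\cdot)$ is convex, vanishes at $x_i$, and is negative on $R(x)$.

Let $X_i$ be locally convex. Since $x_i^0\notin R(x^0)$, there is a continuous linear functional $\ell$ with $\ell(y-x_i^0)<0$ on $R(x^0)$. By compactness of the graph of $R$, the function $g(x,y)=\ell(y-x_i)$ is negative on $R(x)$ for all $x$ near $x^0$, as required.

Now, let $G=K\times K_i$. Choose $p\in R(x^0)$, put $\psi=\varphi/\delta$ where $\delta>0$, and set
$$U=\{x\in K:\delta(x)>0,\ \psi(x,p)<-1/2\}.$$
For $x\in U$, $y\in K_i$, and $c>\psi(x,p)$, define
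$$\gamma_c(x,y)=\inf\{t\ge1:\psi(x,p+(y-p)/t)<c\}.$$
This number is finite by continuity, and it is nonincreasing in $c$. It is also convex in $y$. Indeed, let $t_1,t_2$ be admissible for $y^1,y^2$, let $\lambda\in[0,1]$, and put $t=\lambda t_1+(1-\lambda)t_2$. Then, $p+(\lambda y^1+(1-\lambda)y^2-p)/t$ is a convex combination of the points $p+(y^k-p)/t_k$, so $t$ is admissible for $\lambda y^1+(1-\lambda)y^2$. Therefore,
$$\Gamma(x,y)=\int_{-1/2}^0\gamma_c(x,y)\,dc$$
is finite and convex in $y$.

To prove that $\Gamma$ is continuous, fix $(x,y)\in U\times K_i$ and $0<\eta<-1/2-\psi(x,p)$. By compactness of $[0,1]$, all $(x',y')$ near $(x,y)$ satisfy
$$|\psi(x',p+s(y'-p))-\psi(x,p+s(y-p))|<\eta,\qquad 0\le s\le1.$$
Hence, $\gamma_{c+\eta}(x,y)\le\gamma_c(x',y')\le\gamma_{c-\eta}(x,y)$ for $-1/2\le c\le0$, and so
$$\int_{-1/2+\eta}^{\eta}\gamma_c(x,y)\,dc\le\Gamma(x',y')\le\int_{-1/2-\eta}^{-\eta}\gamma_c(x,y)\,dc.$$
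Both bounds tend to $\Gamma(x,y)$ as $\eta\to0$.

Let $-1/2\le c<0$. For $y\in R(x)$, we have $\gamma_c(x,y)=1$. On the other hand, $\gamma_c(x,x_i)>1$, because $\psi$ is continuous and $\psi(x,x_i)=0>c$. Thus, $g(x,y)=\Gamma(x,y)-\Gamma(x,x_i)$ has the required properties.

In either case, choose a continuous $\theta:K\to[0,1]$ with $\theta(x^0)>0$ and with closed support in $U$. Extended by zero, $\theta g$ is continuous on $K\times K_i$. After rescaling $g$, we may assume that $|\theta g|\le1$. Countably many of the sets $\{\theta>0\}$ cover $E$. With the corresponding pairs $(\theta_n,g_n)$, take $h=\sum_n2^{-n}\theta_ng_n$. □

We need also a covering lemma. Let $\Omega$ be a compact Hausdorff space. For each $\omega\in\Omega$, let $N(\omega)$ be a family of finite subsets of $I$ that contains $\emptyset$ and is closed under taking subsets. Assume that all sets $U_\sigma=\{\omega:\sigma\in N(\omega)\}$ are open.

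We call $i\in I$ an *apex* on $A\subset\Omega$ if $\sigma\cup\{i\}\in N(\omega)$ whenever $\omega\in A$ and $\sigma\in N(\omega)$. A *labeling* of a closed set $Z\subset\Omega$ is a family of closed sets $F_i$, $i\in I$, only finitely many nonempty, with union $Z$ and with $\{i:\omega\in F_i\}\in N(\omega)$ for all $\omega$.

**Lemma 1.4.** If $\Omega$ is a countable union of closed sets, on each of which there is an apex, then $\Omega$ has a labeling.

**Proof.** Labelings restrict to closed subsets. They can also be enlarged, by the usual swelling argument. Indeed, a labeling of $Z$ satisfies $\bigcap_{i\in\sigma}F_i\subset U_\sigma$ for every nonempty finite $\sigma$. Each $F_i$ is the intersection of its closed neighborhoods. By compactness, the finitely many nontrivial inclusions persist when the nonempty $F_i$ are replaced by suitable closed neighborhoods. This gives a labeling of a closed neighborhood of $Z$.

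Suppose that $\Omega$ has no labeling. The intersection of a chain of closed sets without labelings has no labeling, since each of its neighborhoods contains a member of the chain. By the Zorn lemma, there is a minimal closed set $Z$ without a labeling, and $Z\neq\emptyset$. By the Baire theorem, some $j$ is an apex on a nonempty relatively open set $O\subset Z$.

By minimality, $Z\setminus O$ has a labeling. Hence, a closed neighborhood $W$ of $Z\setminus O$ has a labeling $(F_i)$. Add to $F_j$ the closed set $Z\setminus\operatorname{int}W$, which lies in $O$. Since $j$ is an apex on $O$, we obtain a labeling of $W\cup Z$, and thus of $Z$. This is a contradiction. □

Finally, we recall the Kakutani–Fan–Glicksberg theorem.

**Theorem 1.1.** See Ref. 16. A multivalued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if its graph is closed and its values are nonempty and convex.

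## 2. Existence Results

For $J\subset I$, we write $x_J=(x_i)_{i\in J}$. The relative interior of a finite-dimensional convex set is denoted by $\operatorname{ri}$.

**Theorem 2.1.** Let $K\subset\prod_{i\in I}X_i$ be nonempty, compact, and convex. For each $i\in I$, let $f_i:K\times K_i\to Y$ be continuous, $C$-quasiconvex in its second variable, and such that $f_i(x,x_i)=0$ on $K$. Let $\varepsilon_i\ge0$. Assume that each $i$ satisfies at least one of the following conditions:

(a) $\varepsilon_i>0$;

(b) $K_i$ is finite dimensional;

(c) $f_i$ is semistrict;

(d) $S_i$ is lower semicontinuous on $K$.

Then, the (SVEP) has an $\varepsilon$-solution. If each $i$ satisfies (a), (b), or (c), there is a joint $\varepsilon$-solution. If each $i$ satisfies (d), the set of $\varepsilon$-solutions is compact.

When $K$ is a product, every $S_i$ is constant. Thus, (d) with $\varepsilon=0$ gives Theorem 2.1 of Ref. 1.

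**Proof.** In Steps 1 and 2, we treat real-valued bifunctions $\varphi_i$, with $\varepsilon=0$ and with (b) or (c) for each $i$. We prove that a joint solution exists. Step 3 reduces the theorem to this case.

*Step 1. Countable index sets.* Let $I$ be finite or countably infinite, and suppose that every point of $K$ is blocked. Put
$$P_i(x)=\{y_i\in K_i:\varphi_i(x,y_i)<0\}.$$

Let $D$ be the set of indices satisfying (b). For these indices, we use normal vectors, as in Refs. 7–8. For $i\in D$, equip $\operatorname{span}(K_i-K_i)$ with an inner product, and let $V_i$ be its closed unit ball. Let $T_i(x)$ consist of all $v_i\in V_i$ such that
$$\langle v_i,y_i-x_i\rangle\le-r,\qquad\text{whenever } r\ge0\text{ and }y_i+rV_i\subset P_i(x).$$
This set is convex. For fixed $y_i$ and $r$, the inclusion $y_i+rV_i\subset P_i(x)$ is an open condition on $x$, since $V_i$ is compact. Hence, $T_i$ has a closed graph.

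The values of $T_i$ are nonempty. This is clear if $P_i(x)=\emptyset$. Otherwise, $P_i(x)$ is convex and misses $x_i$, so some unit vector $v_i$ satisfies $\langle v_i,\cdot-x_i\rangle\le0$ on $P_i(x)$. Evaluating at $y_i+rv_i$ shows that $v_i\in T_i(x)$.

Put $V=\prod_{i\in D}V_i$ and $T(x)=\prod_{i\in D}T_i(x)$, empty products being singletons. Let $\Omega\subset K\times V$ be the compact graph of $T$. For $\omega=(x,v)\in\Omega$, define
$$g_i(\omega,y_i)=\begin{cases}\langle v_i,y_i-x_i\rangle,&i\in D,\\ \varphi_i(x,y_i),&i\notin D.\end{cases}$$
Each $g_i$ is continuous, is quasiconvex and semistrict in $y_i$, and vanishes at $y_i=x_i$. Moreover,
$$y_i\in P_i(x)\ \Longrightarrow\ g_i(\omega,y_i)\le0.\tag{2}$$
The inequality is strict if $i\notin D$. It is also strict if $i\in D$ and $y_i\in\operatorname{ri}K_i$, because then $y_i+rV_i\subset P_i(x)$ for some $r>0$.

Let $N(\omega)$ consist of the finite sets $\sigma\subset I$ for which some $z\in K$ satisfies
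$$g_j(\omega,z_j)<0,\qquad\text{for all }j\in\sigma.\tag{3}$$
These families have the properties listed before Lemma 1.4. For $i\in I$ and $n\ge1$, let $A_{i,n}$ be the set of $\omega=(x,v)\in\Omega$ for which some $y\in K$ satisfies
$$\varphi_i(x,y_i)\le-1/n,\qquad g_j(\omega,y_j)\le0\quad\text{for all }j\in I.\tag{4}$$
Each $A_{i,n}$ is the projection of a compact set. By (2), and since every point is blocked, these countably many sets cover $\Omega$.

We claim that $i$ is an apex on $A_{i,n}$. Let $\omega\in A_{i,n}$ and $\sigma\in N(\omega)$, and choose $z,y$ as in (3)–(4). If $i\in D$, move $z$ slightly toward a point of $K$ whose $i$th coordinate lies in $\operatorname{ri}K_i$. This preserves (3) and gives $z_i\in\operatorname{ri}K_i$. Put $w=(1-t)y+tz$, with $t>0$ so small that $w_i\in P_i(x)$. Semistrictness gives $g_j(\omega,w_j)<0$ for $j\in\sigma$. If $i\in D$, then $w_i\in\operatorname{ri}K_i$. In both cases, the strict form of (2) gives $g_i(\omega,w_i)<0$. Hence, $\sigma\cup\{i\}\in N(\omega)$, as claimed.

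By Lemma 1.4, $\Omega$ has a labeling $(F_j)$. The sets
$$W_z=\{\omega\in\Omega:g_j(\omega,z_j)<0\text{ for every }j\text{ with }\omega\in F_j\},\qquad z\in K,$$
cover $\Omega$. They are open, since the $F_j$ are closed and only finitely many are nonempty. Choose a finite subcover $W_{z^1},\dots,W_{z^m}$ and a subordinate partition of unity $\theta_1,\dots,\theta_m$. Define
$$s(\omega)=\sum_{k=1}^m\theta_k(\omega)z^k\in\Pi,\qquad \Pi=\operatorname{co}\{z^1,\dots,z^m\}\subset K.$$
By quasiconvexity, $g_j(\omega,s(\omega)_j)<0$ whenever $\omega\in F_j$. Since the $F_j$ cover $\Omega$,
$$s(x,v)\ne x,\qquad\text{for all }(x,v)\in\Omega.\tag{5}$$

The polytope $\Pi$ is a retract of a Euclidean space, so the Tietze theorem extends $s$ to a continuous map $K\times V\to\Pi$. The set $\Pi\times V$ is compact and convex in a product of Euclidean spaces. By Theorem 1.1, the map $(x,v)\mapsto\{s(x,v)\}\times T(x)$ has a fixed point in $\Pi\times V$. This contradicts (5).

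*Step 2. Arbitrary index sets.* Consider pairs $(J,a)$, where $J\subset I$ and the fiber
$$K(a)=\{x\in K:x_J=a\}$$
is nonempty. Call $(J,a)$ *settled* if every $y\in K$ that blocks a point of $K(a)$ belongs to $K(a)$. The pair with $J=\emptyset$ is settled.

Order the settled pairs by extension. The union of a chain has a nonempty fiber by compactness. It is settled, because this fiber is the intersection of the fibers in the chain. By the Zorn lemma, there is a maximal settled pair $(J,a)$.

Suppose that $J\ne I$. By Lemma 1.2, each $\varphi_i$ depends on $x$ only through a countable set $J_i$ of coordinates. Start from one index outside $J$, and repeatedly adjoin $J_i\setminus J$ for every index $i$ already chosen. This gives a nonempty countable set $M\subset I\setminus J$ with
$$J_i\subset J\cup M,\qquad\text{for all }i\in M.$$
The set $K'=\{x_M:x\in K(a)\}$ is nonempty, compact, and convex. For $i\in M$, the formula
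$$\varphi_i'(x_M,y_i)=\varphi_i(x,y_i),\qquad x\in K(a),\ y_i\in K_i',$$
defines a function on $K'\times K_i'$. It is continuous, because $K(a)\times K_i'\to K'\times K_i'$ is a continuous surjection of compact Hausdorff spaces, hence a quotient map. The other assumptions, including (b) or (c), are inherited. By Step 1, this system has a joint solution $b\in K'$.

Let $x\in K(a)$ satisfy $x_M=b$, and let $y$ block $x$. Since $(J,a)$ is settled, $y\in K(a)$, and so $y_M\in K'$. If $y_M\ne b$, then $y_M$ blocks $b$, which is impossible. Thus, $(J\cup M,(a,b))$ is settled, contrary to maximality.

Therefore, $J=I$ and $K(a)=\{a\}$. No point blocks itself, so $a$ is a joint solution.

*Step 3. The general case.* Put $\varphi_i=\xi\circ f_i$ and
$$\rho_i(x)=\max\{-\varphi_i(x,y_i):y_i\in S_i(x)\}\ge0.$$
By Lemma 1.1, $x$ is an $\varepsilon$-solution if and only if $\rho_i(x)\le\varepsilon_i$ for all $i$. The map $S_i$ has a compact graph and nonempty values. Under (d), the Berge maximum theorem (Ref. 16) therefore shows that $\rho_i$ is continuous. This proves the compactness assertion.

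Define real-valued bifunctions $h_i$ as follows. If (b) or (c) holds, put $h_i=\varphi_i$. Otherwise, apply Lemma 1.3 to $\varphi_i$ on $G=K\times K_i$, taking $\delta=\varepsilon_i$ if (a) holds and $\delta=\rho_i$ if only (d) holds. The resulting $h_i$ is convex in $y_i$, hence semistrict. By Step 2, the system $(h_i)$ has a joint solution $\bar x$. In particular,
$$h_i(\bar x,y_i)\ge0,\qquad\text{for all }i\in I,\ y_i\in S_i(\bar x).\tag{6}$$

If $i$ satisfies (a), (b), or (c), then
$$\varphi_i(\bar x,y_i)<-\varepsilon_i\ \Longrightarrow\ h_i(\bar x,y_i)<0,\qquad y_i\in K_i.\tag{7}$$
With (6), this gives $\rho_i(\bar x)\le\varepsilon_i$. If $i$ satisfies only (d) and $\rho_i(\bar x)>0$, then (1), applied to a maximizer in the definition of $\rho_i(\bar x)$, contradicts (6). Hence, $\bar x$ is an $\varepsilon$-solution.

If each $i$ satisfies (a), (b), or (c), then by (7) any point that $\varepsilon$-blocks $\bar x$ would block it in the system $(h_i)$. Thus, $\bar x$ is a joint $\varepsilon$-solution. □

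The (SVEP) involves $f_i$ only on the compact set
$$G_i=\{(x,y_i):x\in K,\ y_i\in S_i(x)\}.$$
In locally convex spaces, cases (a) and (d) need no data outside this set.

**Theorem 2.2.** Let $K$ be nonempty, compact, and convex, and let every $X_i$ be locally convex. For each $i\in I$, let $f_i:G_i\to Y$ be continuous, let $f_i(x,\cdot)$ be $C$-quasiconvex on $S_i(x)$, and let $f_i(x,x_i)=0$. Let $\varepsilon_i\ge0$, with $\varepsilon_i>0$ whenever $S_i$ is not lower semicontinuous. Then, the (SVEP) has an $\varepsilon$-solution.

**Proof.** Define $\varphi_i$ and $\rho_i$ as in Step 3. Apply Lemma 1.3 on $G=G_i$, with $\delta=\varepsilon_i$ if $\varepsilon_i>0$ and with the continuous function $\delta=\rho_i$ otherwise. The resulting $h_i$ are defined on $K\times K_i$ and satisfy (c). Theorem 2.1 gives a point $\bar x$ satisfying (6). If $\rho_i(\bar x)>\varepsilon_i$, then (1), applied to a maximizer in the definition of $\rho_i(\bar x)$, contradicts (6). □

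Joint solutions also yield a result for unbounded sets.

**Theorem 2.3.** Let every $X_i$ be a reflexive Banach space with the weak topology, and let $K$ be nonempty, closed, and convex. Let each $f_i$ be continuous on compact subsets of $K\times K_i$, $C$-quasiconvex in its second variable, and semistrict, with $f_i(x,x_i)=0$. Assume that there are numbers $r_i>0$ such that:

(i) some $x\in K$ satisfies $\|x_i\|\le r_i$ for all $i$;

(ii) every $x\in K$ with $\|x_i\|>r_i$ for some $i$ is blocked by a point $y\in K$ with $\|y_j\|\le\max\{r_j,\|x_j\|\}$ for all $j$.

Then, the (SVEP) has a solution.

**Proof.** The set $B=\{x\in K:\|x_i\|\le r_i+1\text{ for all }i\}$ is nonempty, compact, and convex. By Theorem 2.1, the system restricted to $B$ has a joint solution $\bar x$. By (ii), $\|\bar x_i\|\le r_i$ for all $i$. Suppose that $y_i\in S_i(\bar x)$ and $f_i(\bar x,y_i)\in-\operatorname{int}C$. For small $t>0$, the point $(\bar x^i,(1-t)\bar x_i+ty_i)$ lies in $B$. By semistrictness, it blocks $\bar x$, a contradiction. □

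The alternatives in Theorem 2.1 cannot be omitted, even for one index.

**Example 2.1.** Let $I=\{1,2\}$, $Y=\mathbb R$, and $X_1=\mathbb R^3$. Let $X_2$ be the space of real sequences $z=(z_n)_{n\ge0}$, with the product topology and unit vectors $u^n$. For $z\geq 0$, put $|z|=\sum_nz_n$. Let $K$ consist of the points $x=((r,s,t),z)$ with
$$r,s\in[0,1],\quad t\in[1/2,1],\quad z\ge0,\quad|z|\le1,\quad r^2\le s(1-|z|).$$
This set is convex, by concavity of the geometric mean. It is compact, since the last two constraints may be imposed on all partial sums of $z$.

The function $\nu(z)=\sum_n2^{-n}z_n$ is continuous on $K_2$. For $z\ne0$, put $\kappa=2/\nu(z)\ge2$ and
$$b_n(z)=\min\{1,(2-2|n-\kappa|)^+\},\qquad B(z,y)=\sum_nb_n(z)y_n.$$
The sum is locally finite, so $B$ is continuous for $z\neq0$. We have $b_0(z)=0$, and $b_m(z)=1$ for an integer $m\ge2$ nearest to $\kappa$. Moreover,
$$|z|-B(z,z)\ge z_0,\qquad|z|-B(z,z)>0.\tag{8}$$
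Indeed, if $B(z,z)=|z|$, then $z_n=0$ for $n<\kappa-1$. This gives $2/\kappa=\nu(z)\le2^{1-\kappa}$, which is impossible.

For $y\in K_2$, set
$$\mu(x,y)=y_0-z_0-(1+t)^2/4,$$
$$\ell(x,y)=y_0-z_0+[1+t-B(z,z)]\,[B(z,y)-B(z,z)]\qquad(z\ne0).$$
Both functions are affine in $y$. We have $\mu\le\ell$, because $0\le B\le1$ and $(1+t-\beta)\beta\le(1+t)^2/4$ for every real $\beta$. With $\lambda=(t-3/4)^+$, define
$$f_1(x,(r',s',t'))=(r-\lambda)(r'-r)+(s-\lambda^2)(s'-s)+[(2r^2-s)^+-\nu(z)](t'-t),$$
$$f_2(x,y)=-\max\{0,\ \mu(x,y),\ \min\{\nu(z),\ell(x,y)\}\},$$
where the last entry of the maximum is omitted for $z=0$.

Both bifunctions vanish on the diagonal. The first is continuous and is affine in its second variable, so index 1 satisfies (b) and (c). The second is continuous also at $z=0$, since $\max\{0,\min\{\nu,\ell\}\}$ lies between $0$ and $\nu$. For $c>0$, the set $\{y:f_2(x,y)\le-c\}$ equals $\{\ell\ge c\}$ if $c\le\nu(z)$, and $\{\mu\ge c\}$ otherwise. Since $f_2\le0$, it follows that $f_2(x,\cdot)$ is quasiconvex.

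Suppose that $x$ is a solution. There are three cases.

If $0<|z|\le t$, then (8) gives $1+t-B(z,z)>1$ and $\ell(x,|z|u^m)>0$. Thus, $f_2(x,|z|u^m)<0$, although $|z|u^m\in S_2(x)$.

If $|z|>t$, then $t<1$ and $2r^2\le s$. Thus, $f_1(x,(r,s,1))<0$, although $(r,s,1)\in S_1(x)$.

If $z=0$, testing $f_1$ at $(\lambda,\lambda^2,t)$ gives $r=\lambda$ and $s=\lambda^2$. Testing it at $(r,s,1/2)$ then gives $\lambda=0$. Hence, $r=s=0$ and $t\le3/4$. Now, $u^0\in S_2(x)$ and $\mu(x,u^0)\ge15/64$, so $f_2(x,u^0)<0$.

Therefore, the system has no solution.

**Remark 2.1.** In Example 2.1, replace $f_i$ by the function equal to $-1$ where $f_i<0$ and to $0$ elsewhere. The new bifunctions are upper semicontinuous, quasiconvex in the second variable, and zero on the diagonal. They admit no $\varepsilon$-solution for $\varepsilon_1=\varepsilon_2=1/2$. Thus, upper semicontinuity does not suffice in Theorem 2.1.

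**Remark 2.2.** The passage to arbitrary index sets cannot be based on the ultrafilter lemma alone. That lemma implies the compactness of all cubes $[0,1]^I$ and the axiom of choice for families of finite sets, but not the full axiom of choice (Ref. 17). Together with Theorem 2.1, it does imply the full axiom.

Indeed, given disjoint nonempty sets $A_\alpha$, take
$$I=\bigcup_\alpha A_\alpha,\qquad K=\Big\{x\in[0,1]^I:\sum_{i\in A_\alpha}x_i\le1\text{ for all }\alpha\Big\},\qquad f_i(x,y_i)=x_i-y_i.$$
A solution has sum $1$ on each $A_\alpha$. Its largest coordinates there single out a nonempty finite subset of $A_\alpha$, and choice for finite sets completes the argument.

## 3. Applications

Throughout this section, $I$ is arbitrary and $K$ is nonempty, compact, and convex.

Let $L(X_i,Y)$ be the space of continuous linear maps from $X_i$ to $Y$, with the topology of uniform convergence on bounded sets. Given $A_i:K\to L(X_i,Y)$, the system of vector variational inequalities with shared constraint $K$ asks for $\bar x\in K$ such that
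$$\text{(SVVI)}\qquad\langle A_i(\bar x),y_i-\bar x_i\rangle\notin-\operatorname{int}C,\qquad\text{for all }i\in I,\ y_i\in S_i(\bar x).$$
The following result extends Theorem 3.1 of Ref. 1.

**Theorem 3.1.** If every $A_i$ is continuous, the (SVVI) has a solution $\bar x$. It can be chosen so that, for each $y\in K\setminus\{\bar x\}$, some $i$ satisfies
$$y_i\ne\bar x_i\qquad\text{and}\qquad\langle A_i(\bar x),y_i-\bar x_i\rangle\notin-\operatorname{int}C.$$

**Proof.** The set $K_i-K_i$ is compact, hence bounded. The identity
$$\langle A_i(x'),d'\rangle-\langle A_i(x),d\rangle=\langle A_i(x')-A_i(x),d'\rangle+\langle A_i(x),d'-d\rangle$$
therefore shows that $f_i(x,y_i)=\langle A_i(x),y_i-x_i\rangle$ is continuous on $K\times K_i$. It is affine in $y_i$, so Theorem 2.1 applies with (c). □

Next, let player $i$ have a $Y$-valued loss function $\phi_i$. For tolerances $\varepsilon_i\geq0$, a point $\bar x\in K$ is an *$\varepsilon$-equilibrium* if
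$$\phi_i(\bar x^i,y_i)-\phi_i(\bar x)+\varepsilon_ie\notin-\operatorname{int}C,\qquad\text{for all }i\in I,\ y_i\in S_i(\bar x).$$
Applying Theorems 2.1 and 2.2 to $f_i(x,y_i)=\phi_i(x^i,y_i)-\phi_i(x)$ gives the next two results.

**Theorem 3.2.** Let each $\phi_i:\prod_jK_j\to Y$ be continuous and $C$-quasiconvex in the $i$th variable. Assume that, for each $i$, either $\varepsilon_i>0$, or $K_i$ is finite dimensional, or $f_i$ is semistrict, or $S_i$ is lower semicontinuous. Then, an $\varepsilon$-equilibrium exists.

**Theorem 3.3.** Let every $X_i$ be locally convex. Let each $\phi_i:K\to Y$ be continuous, with $\phi_i(x^i,\cdot)$ being $C$-quasiconvex on $S_i(x)$ for all $x\in K$. Assume that $\varepsilon_i>0$ whenever $S_i$ is not lower semicontinuous. Then, an $\varepsilon$-equilibrium exists.

Theorem 3.3 concerns the model of Banks and Duggan (Ref. 10), now with any set of players. Without lower semicontinuity, exact equilibria may fail to exist in that model (Ref. 11), but approximate equilibria exist for every choice of positive tolerances.

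## References

1. ANSARI, Q. H., SCHAIBLE, S., and YAO, J. C., *System of Vector Equilibrium Problems and Its Applications*, Journal of Optimization Theory and Applications, Vol. 107, pp. 547–557, 2000.
2. ANSARI, Q. H., SCHAIBLE, S., and YAO, J. C., *The System of Generalized Vector Equilibrium Problems with Applications*, Journal of Global Optimization, Vol. 22, pp. 3–16, 2002.
3. ANSARI, Q. H., CHAN, W. K., and YANG, X. Q., *The System of Vector Quasi-Equilibrium Problems with Applications*, Journal of Global Optimization, Vol. 29, pp. 45–57, 2004.
4. CASTELLANI, M., and GIULI, M., *A Modified Michael's Selection Theorem with Application to Generalized Nash Equilibrium Problem*, Journal of Optimization Theory and Applications, Vol. 196, pp. 199–211, 2023.
5. ROSEN, J. B., *Existence and Uniqueness of Equilibrium Points for Concave N-Person Games*, Econometrica, Vol. 33, pp. 520–534, 1965.
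6. NIKAIDO, H., and ISODA, K., *Note on Noncooperative Convex Games*, Pacific Journal of Mathematics, Vol. 5, pp. 807–815, 1955.
7. AUSSEL, D., and DUTTA, J., *Generalized Nash Equilibrium Problem, Variational Inequality and Quasiconvexity*, Operations Research Letters, Vol. 36, pp. 461–464, 2008.
8. BUENO, O., CALDERÓN, C., and COTRINA, J., *A Note on Coupled Constraint Nash Games*, arXiv:2201.04262, 2022.
9. SULTANA, A., and VALECHA, S., *Variational Reformulation of Generalized Nash Equilibrium Problems with Non-ordered Preferences*, arXiv:2302.08702, 2023.
10. BANKS, J. S., and DUGGAN, J., *Existence of Nash Equilibria on Convex Sets*, Working Paper, 2004.
11. TÓBIÁS, Á., *Equilibrium Non-existence in Generalized Games*, Games and Economic Behavior, Vol. 135, pp. 327–337, 2022.
12. LUC, D. T., *Theory of Vector Optimization*, Springer Verlag, Berlin, Germany, 1989.
13. GERTH, C., and WEIDNER, P., *Nonconvex Separation Theorems and Some Applications in Vector Optimization*, Journal of Optimization Theory and Applications, Vol. 67, pp. 297–320, 1990.
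14. KANNAI, Y., *Approximation of Convex Preferences*, Journal of Mathematical Economics, Vol. 1, pp. 101–106, 1974.
15. BROWDER, F. E., *The Fixed Point Theory of Multi-valued Mappings in Topological Vector Spaces*, Mathematische Annalen, Vol. 177, pp. 283–301, 1968.
16. ALIPRANTIS, C. D., and BORDER, K. C., *Infinite Dimensional Analysis: A Hitchhiker's Guide*, 3rd Edition, Springer Verlag, Berlin, Germany, 2006.
17. JECH, T. J., *The Axiom of Choice*, North-Holland, Amsterdam, The Netherlands, 1973.
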